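# MCTopM Beats Its Own Lower Bound: Exact Regret and Bounded Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCTopM and RandTopM are decentralized algorithms for multi-player bandits that use no communication protocol. Besson and Kaufmann introduced them with a lower bound equal to $M$ times the centralized one, and with a logarithmic bound on the collisions of MCTopM. We determine how the two algorithms, run with kl-UCB indices, actually behave when the $M$ best means are distinct. Both collide only finitely often, and for MCTopM the total number of collisions has finite expectation. The regret of both is asymptotically equivalent to
$$\sum_{m\le M}\sum_{k>M}\frac{\mu_m-\mu_k}{\mathrm{kl}(\mu_k,\mu_m)}\,\log T .$$
This is strictly below the announced lower bound, whose known counterexamples transmit messages through collisions. We also prove a matching lower bound, valid for players who settle on distinct arms and whose learning does not depend on the good conduct of the others.

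**Keywords:** Multi-armed bandits; Decentralized algorithms; Collisions; kl-UCB; Asymptotic optimality.

## 1. Introduction

In a stochastic bandit, a player repeatedly chooses one of $K$ arms with unknown means and observes a sample from it. Lai and Robbins (1985) found the smallest regret that she can guarantee asymptotically, and the kl-UCB index policy attains it (Cappé et al., 2013). Anantharam et al. (1987) solved the same problem for a controller who chooses $M$ arms per round. For Bernoulli arms sorted by decreasing mean, the optimal regret is then $(C_{\rm cen}+o(1))\log T$, where
$$C_{\rm cen}:=\sum_{k>M}\frac{\mu_M-\mu_k}{\mathrm{kl}(\mu_k,\mu_M)} .$$

Radio devices that share a set of channels usually have no such controller. This led Liu and Zhao (2010) and Anandkumar et al. (2011) to a model in which $M$ players choose separately, and lose their reward when they collide. Besson and Kaufmann (2018) proposed two simple algorithms for it, RandTopM and MCTopM, the second inspired by the Musical Chairs routine of Rosenski et al. (2016). In both, a player always uses one of her $M$ arms of largest index, and moves only when she has a reason to. They gave a bound of order $M^3\sum_{\mu_a<\mu_b}\log T/\mathrm{kl}(\mu_a,\mu_b)$ on the collisions of MCTopM, and no regret bound for RandTopM. They also stated a decentralized lower bound $M\,C_{\rm cen}\log T$, and concluded that both algorithms draw the bad arms at the optimal rate.

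That lower bound is false in general. Boursier and Perchet (2019) showed that synchronized players can encode messages in collisions. With this idea, the DPE algorithm attains $C_{\rm cen}$ with a finite expected number of communication rounds: one leader explores, and the other players obey her (Proutiere and Wang, 2019; Wang et al., 2020). The factor $M$ has since been presented as the price of not exploiting the information carried by collisions (see the survey of Boursier and Perchet, 2024, and the erratum of Besson and Kaufmann, 2019, discussed there). In the opposite direction, collisions can be avoided altogether with high probability, but only with much weaker instance-dependent guarantees (Bubeck et al., 2021; Liu and Sellke, 2022).

It does not seem to have been asked whether MCTopM itself pays the factor $M$, or whether its collisions really are logarithmic. We show that the answer to both questions is no, and that its regret constant is exactly
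$$C_*:=\sum_{m=1}^M\sum_{k>M}\frac{\mu_m-\mu_k}{\mathrm{kl}(\mu_k,\mu_m)} .$$
Our contributions are the following.

- The expected number of collisions of MCTopM is bounded uniformly in the horizon. RandTopM collides finitely often almost surely (Theorem 8).
- Both algorithms have regret $(C_*+o(1))\log T$, almost surely and in expectation, and $C_*<M\,C_{\rm cen}$ (Theorem 9).
- The constant $C_*$ is optimal in a class of strategies that contains both algorithms (Theorem 2).

The constant $C_*$ is larger than that of DPE. In exchange, it is obtained with no leader, no messages and no common clock. To our knowledge, no algorithm free of these three was known to combine logarithmic regret with a bounded expected number of collisions.

Section 2 presents the model and Section 3 the lower bound. The algorithms are recalled in Section 4 and analyzed in Section 5. All proofs are in the appendices.

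## 2. Multi-Player Bandit Model with Sensing

There are $K$ arms and $M$ players, with $2\le M<K$. The samples $Y_{k,t}$ are independent Bernoulli variables with means $\mu_k$, and we assume throughout that
$$1>\mu_1>\dots>\mu_M>\mu_{M+1}\ge\dots\ge\mu_K>0. \tag{1}$$
Arms $1,\dots,M$ are the *best* arms and the others are *bad*. The players know $K$ and $M$, but not the means or their order. We write $\mathrm{kl}(p,q)$ for the Kullback–Leibler divergence between Bernoulli distributions.

In round $t$, player $j$ draws an arm $A^j(t)$. Her reward is $Y_{A^j(t),t}$ if she is alone on that arm, and zero otherwise. Our results hold under both of the sensing models of Besson and Kaufmann (2018).

- **(I)** She observes $Y_{A^j(t),t}$ and whether she collided.
- **(II)** She observes $Y_{A^j(t),t}$ and her reward. She therefore learns whether she collided only when $Y_{A^j(t),t}=1$.

Each player uses only her own observations and private randomness. We let $\mathcal F_t$ be generated by the samples of rounds $1,\dots,t$ and by all random choices up to and including the selection of the arms of round $t+1$.

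Let $T_k^j(t)$ be the number of draws of arm $k$ by player $j$ up to round $t$, and $S_k^j(t)$ the sum of the corresponding samples. Let $\mathcal C(T)$ be the number of rounds up to $T$ that contain a collision. The pseudo-regret and the regret are
$$\overline R_T:=T\sum_{m=1}^M\mu_m-\sum_{t=1}^T\sum_{j=1}^M\mu_{A^j(t)}\mathbb 1(j\text{ does not collide in round }t),\qquad R_T:=\mathbb E[\overline R_T].$$

## 3. An Asymptotic Lower Bound for Self-Reliant Players

Since DPE attains $C_{\rm cen}$, a larger lower bound has to restrict the strategies. We use two restrictions.

**Definition 1.** A strategy is *self-reliant* if, for every player $j$, every $\lambda\in(0,1)^K$, every arm $a$ such that at least $M$ arms have a mean larger than $\lambda_a$, and every non-anticipating behavior of the other players,
$$\mathbb E_\lambda[T^j_a(T)]=o(T^\alpha)\quad\text{for all }\alpha>0 .$$
It is *sedentary* on $\mu$ if, almost surely, there is a bijection $h$ from the players to the best arms such that, for every $j$, $T^j_{h(j)}(T)/T\to1$ and $T^j_k(T)=o(\log T)$ for all best arms $k\ne h(j)$.

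A self-reliant player discards bad arms even when the other players malfunction. A follower who plays whatever a leader tells her is not self-reliant.

**Theorem 2.** *If a strategy is self-reliant and sedentary on $\mu$, then almost surely, for every player $j$ and every bad arm $k$,*
$$\liminf_{T\to\infty}\frac{T_k^j(T)}{\log T}\ge\frac1{\mathrm{kl}(\mu_k,\mu_{h(j)})}.$$
*Moreover, $\liminf_T R_T/\log T\ge C_*$.* (Proved in Appendix A.)

The divergence involves the mean of the player's own arm. She knows little about the other best arms, so she can only certify that her arm is among the $M$ best by checking that it beats every bad arm.

## 4. The MCTopM and RandTopM Algorithms

For integers $0\le s\le n$ and for $x>0$, let
$$U(n,s,x):=\max\{q\in[0,1]:n\,\mathrm{kl}(s/n,q)\le x\},\qquad U(0,0,x):=1 .$$
The kl-UCB index is $g_k^j(t):=U(T_k^j(t),S_k^j(t),f(t))$. The exploration function $f$ is positive and nondecreasing, and equals $\log t+\beta\log\log t$ for large $t$, with any $\beta\ge0$. Besides positivity and monotonicity, we use only that
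$$f(t)\sim\log t,\qquad 1/t\le f(t)-f(t-1)\le 2/t\quad\text{for large }t. \tag{2}$$

The *top set* $\widehat M^j(t)$ consists of $M$ arms with the largest indices $g^j_k(t)$, with any rule for breaking ties. The first arm $A^j(1)$ is uniform, and we take $\widehat M^j(0)$ to contain it. Both algorithms choose $A^j(t+1)$ in $\widehat M^j(t)$.

Player $j$ is *evicted* in round $t$ if $A^j(t)\notin\widehat M^j(t)$. In that case at least one arm *enters*, meaning that it lies in $\widehat M^j(t)\setminus\widehat M^j(t-1)$. Every entering arm belongs to
$$Q^j(t):=\widehat M^j(t)\cap\{k:g_k^j(t-1)\le g^j_{A^j(t)}(t-1)\}.$$

> **MCTopM.** Each player is either *fixed* or not, and initially she is not. After round $t$:
> 1. If she is evicted, she selects an arm uniformly in $Q^j(t)$ and is not fixed.
> 2. Otherwise, if she observed a collision and is not fixed, she selects an arm uniformly in $\widehat M^j(t)$.
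> 3. Otherwise she keeps her arm. If she observed that there was no collision, she becomes fixed.

> **RandTopM.** After round $t$, a player who observed a collision selects an arm uniformly in $\widehat M^j(t)$. Otherwise, she selects an arm uniformly in $Q^j(t)$ if she is evicted, and keeps her arm if she is not.

Under model (I), this is the original MCTopM. Under model (II), a zero sample says nothing about collisions, and our convention is that step 3 then leaves the player's status unchanged. For RandTopM we follow the description in the text of Besson and Kaufmann (2018), where every collision triggers a new selection. Their pseudo-code tests for a collision only after an eviction.

Under MCTopM, two fixed players never share an arm. Indeed, the one who became fixed last would not have been alone on it at that moment.

## 5. Exact Analysis

The analysis rests on the fact that a large index never obliges a player to draw an arm. Suppose that her top set consists of her own arm and the $M-1$ arms used by the others, and that those $M-1$ arms have clearly larger indices. She has no reason to draw them, so their indices keep growing and they stay in her top set. She then runs single-player kl-UCB with the one remaining place. We prove that all players eventually reach this state, and that they stop meeting on the bad arms.

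From now on, constants may depend on $\mu$, $M$, $K$ and $f$. We set
$$\delta:=\tfrac14\min\{\mu_K,\,1-\mu_1,\,\mu_1-\mu_2,\dots,\mu_M-\mu_{M+1}\},\quad \kappa:=9/\delta^2,\quad D:=1+\log(1/\delta),\quad\varepsilon_t:=t^{-1/3}.$$
Unless stated otherwise, the results concern both algorithms.

### 5.1 Players Eventually Move One at a Time

A round is *calm* if the players draw $M$ distinct best arms, nobody is evicted and, for MCTopM, everybody is fixed at the start of the round. Its *assignment* is the bijection $j\mapsto A^j(t)$. Nobody moves after a calm round. Let $Z(T)$ be the number of non-calm rounds up to $T$.

**Lemma 3.** *There are a constant $c_0$ and an integrable random variable $X\ge0$ such that $Z(T)\le c_0\log T+X$ for all $T\ge1$.* (Proved in Appendix C.1.)

Round $t$ is *accurate* if, for all $j$ and $k$,
$$g_k^j(t)>\mu_k-\delta\qquad\text{and}\qquad|g_k^j(t)-\mu_k|\le3\sqrt{f(t)/T_k^j(t)}, \tag{3}$$
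the second condition being void when $T_k^j(t)=0$.

Let $I(t):=(t-t^{0.98},t]$. A player is *established* on a best arm $a$ in round $t$ if she draws $a$ in all but at most $t^{0.01}$ rounds of $I(t)$. There is a *coincidence* in round $t$ if, for some distinct best arms $a,a'$ and some $t'\in[t-t^{0.01},t]$:

- in round $t$, a player established on $a$ is evicted from $a$;
- in round $t'$, a player established on $a'$ is evicted from $a'$.

Round $t$ is *regular* if it is accurate, it has no coincidence, $Z(t)\le t^{0.01}$ and $t\ge t_{\min}$. Here $t_{\min}\ge2$ is a constant large enough for the finitely many asymptotic inequalities used in the proofs. Let $\tau$ be the last irregular round.

**Lemma 4.** *There is $\gamma>0$ such that $\mathbb P(\tau\ge n)=O(n^{-\gamma})$.* (Proved in Appendix C.2.)

A round $\sigma$ is *settled* if it is regular and calm, and all calm rounds of $I(\sigma)$ have the same assignment $h$. We then call $h(j)$ the *home* of player $j$. If $\tau<n$, then $Z(2n)\le(2n)^{0.01}$, so $[n,2n]$ contains more than $(2n)^{0.98}+1$ consecutive calm rounds. Hence
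$$\tau<n\ \Longrightarrow\ [n,2n]\text{ contains a settled round.} \tag{4}$$

**Lemma 5.** *Let $\sigma$ be settled with assignment $h$, let $t>\sigma$, and suppose that rounds $\sigma,\dots,t$ are regular. For RandTopM, suppose also that after each of the rounds $\sigma,\dots,t-1$ nobody leaves her home unless evicted. Then the following hold, for any player $j$ with home $m$.*

*(a) All calm rounds of $[\sigma,t]$ are settled, with assignment $h$. During each maximal run of non-calm rounds, called an episode, all players but one are at home and are not evicted. We call the remaining player the traveller.*

*(b) $T_m^j(t)\ge t^{0.98}/2$ and $|g_m^j(t)-\mu_m|\le\varepsilon_t$. Every arm $k\notin\widehat M^j(t-1)\cap\widehat M^j(t)$ satisfies $g_k^j(t)\le\mu_m+\varepsilon_t$.*

*(c) If the sample of player $j$ in round $t$ is $1$, she is not evicted in that round.*

*(d) If she is evicted in round $t$, every $k\in Q^j(t)$ satisfies $g_k^j(t)\le\mu_m+D/f(t)$.*

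(Proved in Appendix C.3.)

### 5.2 The Number of Collisions

In the setting of Lemma 5, say that arm $k$ is *parked* for player $j$ in round $t$ if
$$g_k^j(t)>\mu_m+D/f(t).$$
By (b) and (d), a parked arm lies in her top set, but not in the set $Q^j(t)$ from which she selects after an eviction. It stays parked as long as she does not draw it, because its index does not decrease while the threshold does.

A bounded number of favorable samples and selections is enough to park every arm on which a player would otherwise keep colliding. This gives the next lemma. For a settled round $\sigma$, let $\Gamma_\sigma$ be the number of collision rounds after $\sigma$ and strictly before the next irregular round. If there is no such round, all collision rounds after $\sigma$ are counted.

**Lemma 6.** *There are constants $p>0$ and $B$ such that $\mathbb P(\Gamma_\sigma\le B\mid\mathcal F_\sigma)\ge p$ for every finite stopping time $\sigma$ that is almost surely a settled round.* (Proved in Appendix D.1.)

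Under MCTopM the traveller cannot dislodge anybody, so a new attempt can start at every collision.

**Lemma 7.** *For MCTopM, $\mathbb E[\Gamma_\sigma^2]$ is bounded uniformly over these stopping times.* (Proved in Appendix D.2.)

**Theorem 8.** *Under (1), both algorithms satisfy $\mathcal C(\infty)<\infty$ almost surely and $\mathbb E[\mathcal C(T)]=o(\log T)$. For MCTopM,*
$$\mathbb E[\mathcal C(\infty)]<\infty .$$
(Proved in Appendix E.1.)

### 5.3 The Regret

**Theorem 9.** *Under (1), for both algorithms, there is almost surely a bijection $h$ from the players to the best arms with the following properties. From some round on, player $j$ always draws an arm of largest index in $\{h(j),M+1,\dots,K\}$. For every bad arm $k$,*
$$\frac{T_k^j(T)}{\log T}\to\frac1{\mathrm{kl}(\mu_k,\mu_{h(j)})},\qquad\text{and}\qquad\frac{\overline R_T}{\log T}\to C_*,$$
*almost surely and in $L^1$. In particular, $R_T=(C_*+o(1))\log T$. Both algorithms are self-reliant and sedentary, so they attain the bound of Theorem 2.* (Proved in Appendix E.2.)

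### 5.4 Discussion

**Size of the constant.** By strict convexity of $\mathrm{kl}(x,\cdot)$, the ratio $(y-x)/\mathrm{kl}(x,y)$ is strictly decreasing in $y\in(x,1)$. Every instance satisfying (1) therefore has
$$C_{\rm cen}<C_*<M\,C_{\rm cen}.$$
If $\mu_{M+1}$ tends to $\mu_M$ with the other means fixed, then $C_*/C_{\rm cen}\to1$. Besson and Kaufmann (2018) experiment with $\mu=(0.9,0.8,\dots,0.1)$ and $M=6$, for which the three constants are approximately $8.1$, $23.6$ and $48.8$. Their bound on the collisions exceeds $10^5\log T$ on this instance.

**The earlier lower bounds.** When all players use the same tie-breaking rule, $h$ is uniformly distributed by symmetry. For a bad arm $k$, Theorem 9 then gives
$$\frac{\mathbb E[T_k^j(T)]}{\log T}\to\frac1M\sum_{m=1}^M\frac1{\mathrm{kl}(\mu_k,\mu_m)}<\frac1{\mathrm{kl}(\mu_k,\mu_M)} .$$
So MCTopM violates both conclusions of Theorem 6 of Besson and Kaufmann (2018). Summed over the players, its rate of bad draws is exactly the one appearing in the older bound of Liu and Zhao (2010) and Anandkumar et al. (2011).

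This also exposes a step in the proof of their Theorem 6 that fails for a reason unrelated to communication. That proof applies Markov's inequality to $T/M-T_k^j(T)$, for a best arm $k$, although this variable can be negative. For MCTopM its mean is $O(\log T)$, yet it exceeds $T/(2M)$ with probability tending to $1-1/M$.

**No common clock is needed.** Suppose that player $j$ joins after a deterministic delay $s_j$ and counts rounds from her arrival. Her exploration function $f(t-s_j)$ still satisfies (2). Our proofs use (2) for each player separately, and the rounds before the last arrival add only a constant to $Z$ and $\mathcal C$. Theorems 8 and 9 therefore hold unchanged.

## 6. Conclusion and Future Work

MCTopM and RandTopM eventually turn into $M$ single-player kl-UCB algorithms that never collide. This determines their regret exactly, and makes them optimal among self-reliant sedentary strategies.

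Three questions remain open. First, our bound on $\mathbb E[\mathcal C(\infty)]$ comes from events of very small constant probability, so it has no numerical value. A bound polynomial in $M$, $K$ and the inverse gaps would be useful. Second, we do not know whether $\mathbb E[\mathcal C(\infty)]$ is finite for RandTopM. Finally, our proofs do not cover ties among the best arms.

---

## Appendix A. Lower Bound: Proof of Theorem 2

We use the change of measure of Lai and Robbins (1985), and choose the behavior of the other players so that collisions reveal nothing about the change.

Fix a player $j$, arms $m\le M<k$, and $q\in(\mu_m,1)$. Let $\lambda_a=q$ if $a=k$ or if $a$ is a best arm other than $m$, and let $\lambda_a=\mu_a$ otherwise. Under $\lambda$, exactly $M$ arms are better than $m$.

Let $\mathbb P'$ be the law of the following game on $\lambda$. Player $j$ runs her strategy. The others run theirs on modified observations: after round $t$, the sample of each arm $a\ne A^j(t)$ is replaced by an independent Bernoulli$(\mu_a)$ variable, and their rewards are recomputed accordingly. This behavior is non-anticipating.

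Consider the history up to round $T$ of the arms drawn and of the samples passed to the strategies. Only the samples of player $j$ have different conditional laws under $\mathbb P$ and $\mathbb P'$. The log-likelihood ratio $\Lambda_T$ of this history is therefore the sum of the log-likelihood ratios of her samples. For $\theta\in(0,1)$, Markov's inequality and self-reliance give
$$\mathbb P\big(T_m^j(T)\ge T/2,\ \Lambda_T\le\theta\log T\big)\le T^\theta\,\mathbb P'\big(T_m^j(T)\ge T/2\big)\le T^{\theta-1+o(1)} .$$
By the Borel–Cantelli lemma, almost surely on $\{h(j)=m\}$, we have $\Lambda_T>\theta\log T$ for all large $T$ that are powers of two.

On the same event, the best arms other than $m$ are drawn $o(\log T)$ times by player $j$. For every $\eta>0$, the strong law of large numbers then gives
$$\Lambda_T\le(\mathrm{kl}(\mu_k,q)+\eta)\,T_k^j(T)+o(\log T).$$
Let $\theta\uparrow1$, $\eta\downarrow0$ and $q\downarrow\mu_m$ along sequences. Since $T_k^j$ is nondecreasing, the first claim follows.

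Ignoring collisions can only lower the pseudo-regret, so
$$\overline R_T\ge\sum_j\sum_a(\mu_{h(j)}-\mu_a)T_a^j(T)=\sum_j\sum_{k>M}(\mu_{h(j)}-\mu_k)T_k^j(T)+o(\log T).$$
Thus $\liminf\overline R_T/\log T\ge C_*$ almost surely. As $\overline R_T\ge0$, Fatou's lemma concludes the proof. ∎

## Appendix B. Properties of the kl-UCB Index

**Lemma 10.** *Let $n\ge1$ and $u=U(n,s,x)$.*

*(i) For $y\in\{0,1\}$, $U(n+1,s+y,x)\ge(nu+y)/(n+1)$.*

*(ii) $U(n+1,s,x)\le u-u(1-u)/(n+1)$.*

*(iii) If $x'>x$ and $u'=U(n,s,x')$, then*
$$(1-u')\frac{x'-x}{n}\le u'-u\le\Big(u'-\frac sn\Big)\frac{x'-x}{x'} .$$

*(iv) If $u\le1-\delta$, then $n\ge x/\log(1/\delta)$.*

*Proof.* If $s=n$ then $u=1$. Otherwise $s/n<u<1$ and $n\,\mathrm{kl}(s/n,u)=x$.

(i) By joint convexity, $(n+1)\,\mathrm{kl}\big(\frac{s+y}{n+1},\frac{nu+y}{n+1}\big)\le n\,\mathrm{kl}(s/n,u)+\mathrm{kl}(y,y)\le x$. The inequality (i) also holds trivially for $n=0$.

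(ii) We may assume $s<n$. For real $r\in[n,n+1]$, put $z=s/r$ and let $q(r)>z$ solve $r\,\mathrm{kl}(z,q)=x$. The partial derivatives of $r\,\mathrm{kl}(s/r,q)$ in $r$ and in $q$ are respectively
$$\log\frac{1-z}{1-q}\ge q-z\qquad\text{and}\qquad\frac{r(q-z)}{q(1-q)} .$$
Hence $q'(r)\le-q(1-q)/r$, so $rq/(1-q)$ is nonincreasing. This gives $q(n+1)\le nu/(n+1-u)$, which implies (ii).

(iii) We may assume $s<n$. The left inequality follows from $\partial_q\mathrm{kl}(s/n,q)\le1/(1-q)$. For the right one, convexity shows that $q=s/n+(x/x')(u'-s/n)$ satisfies $n\,\mathrm{kl}(s/n,q)\le x$, so $u\ge q$.

(iv) We have $x=n\,\mathrm{kl}(s/n,u)\le n\,\mathrm{kl}(0,u)\le n\log(1/\delta)$. ∎

By (iii) and (2), for large $t$,
$$A^j(t)\ne k\ \Longrightarrow\ 0\le g_k^j(t)-g_k^j(t-1)\le\frac2{t f(t)}\le\frac2t . \tag{5}$$

In an accurate round, $|g_k^j(t)-\mu_k|\ge\delta$ implies $T_k^j(t)\le\kappa f(t)$. The mean of a best arm differs from every other mean by at least $4\delta$. So, in an accurate round,
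$$m\le M,\quad k\ne m,\quad|g_k^j(t)-\mu_m|\le\delta\ \Longrightarrow\ 1\le T_k^j(t)\le\kappa f(t). \tag{6}$$

**Lemma 11.** *There is $\eta>0$ such that, for each $j$ and $k$, condition (3) fails with probability $O(t^{-1-\eta})$, whatever the other players do.*

*Proof.* The successive samples of arm $k$ seen by player $j$ are i.i.d. Let $\hat\mu_n$ be the mean of the first $n$. By (2), $f(t)\ge\log t-O(1)$.

By Hoeffding's inequality, $|\hat\mu_n-\mu_k|\le\sqrt{2f(t)/n}$ for all $n\le t$, except with probability $2te^{-4f(t)}=O(t^{-3})$. By Pinsker's inequality, the index exceeds $\hat\mu_n$ by at most $\sqrt{f(t)/(2n)}$. This handles the second condition.

Let $q=\mu_k-\delta$, and suppose that the index based on $n$ samples is at most $q$. Then $\hat\mu_n\le q$ and $n\,\mathrm{kl}(\hat\mu_n,q)\ge f(t)$. Also $n\ge f(t)/\log(1/\delta)$, by Lemma 10(iv). For $z\le q$ we have $\mathrm{kl}(z,\mu_k)\ge\mathrm{kl}(z,q)+\mathrm{kl}(q,\mu_k)$. Chernoff's inequality therefore bounds the probability by
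$$\sum_{n\ge f(t)/\log(1/\delta)}e^{-f(t)-n\,\mathrm{kl}(q,\mu_k)}=O(t^{-1-\eta}).\qquad∎$$

## Appendix C. Proofs for Section 5.1

### C.1 Proof of Lemma 3

Let $V$ be the total number of inaccurate rounds, counting round $0$ as inaccurate. It is integrable by Lemma 11. Fix $T$. Call a draw of arm $k$ by player $j$ in round $t\le T+1$ *early* if $T_k^j(t-1)\le\kappa f(T)$. There are at most $MK(\kappa f(T)+1)$ early draws.

**Bad draws.** Suppose that $A^j(t)=k$ is bad and round $t-1$ is accurate. Some best arm is outside $\widehat M^j(t-1)$, so $g_k^j(t-1)>\mu_M-\delta\ge\mu_k+3\delta$. The draw is therefore early. So there are $O(f(T)+V)$ bad draws up to round $T$.

**Exchanges.** Say that player $j$ makes an *exchange* in round $t$ if she is evicted and $A^j(t+1)\in Q^j(t)$. As in Besson and Kaufmann (2018), we use that an exchange reverses the order of two indices. With $a=A^j(t)$ and $a'=A^j(t+1)$,
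$$g^j_{a'}(t-1)\le g^j_a(t-1)\qquad\text{and}\qquad g^j_{a'}(t)\ge g^j_a(t).$$
Suppose that rounds $t-1$ and $t\le T$ are accurate and that neither of these two draws is early. Then $a$ and $a'$ are distinct best arms, and all four indices are within $\delta$ of the corresponding means. This contradicts $|\mu_a-\mu_{a'}|\ge4\delta$. Hence the number $E_T$ of exchanges up to round $T$ is $O(f(T)+V)$.

**Collisions.** Give a round level $2$ if it contains a collision. Give it level $1$ if it has no collision but, under MCTopM, somebody starts it unfixed. Otherwise give it level $0$. The level of round $t$ is $\mathcal F_{t-1}$-measurable. In a round without collision, every eviction is an exchange. So the level can increase only after a round that contains an exchange.

Call a round of positive level *resolved* if it contains an exchange or if the next round has a lower level. Given $\mathcal F_{t-1}$, this has probability at least $p_0:=(\mu_K/M)^M$. Indeed, with probability at least $\mu_K^M$ all drawn arms give $1$, so that everybody learns whether she collided. There are then three cases.

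- Somebody is evicted. She makes an exchange with probability at least $1/M$.
- Nobody is evicted and the level is $1$. Everybody becomes fixed, and the next level is $0$.
- Nobody is evicted and the level is $2$. The players who do not select anew are alone or fixed, so they are on distinct arms. Each top set has $M$ elements, so the other players can be given, one after another, an unused arm of their own top set. They make these selections with probability at least $M^{-M}$.

At most $E_T$ rounds up to $T$ contain an exchange, and the level decreases at most $2E_T+2$ times. So at most $3E_T+2$ of these rounds are resolved.

Let $\xi_i$ indicate that the $i$-th round of positive level is resolved, with $\xi_i=1$ if there is no such round. Let
$$W:=\sup_{z\ge0}\Big(z-\frac2{p_0}\sum_{i\le z}\xi_i\Big),$$
where $z$ ranges over the integers. Azuma's inequality gives $\mathbb P(W>w)\le\sum_{z>w}e^{-p_0^2z/8}$, so $W$ is integrable. The number of rounds of positive level up to $T$ is at most $W+2(3E_T+2)/p_0$.

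A non-calm round has positive level, contains a bad draw, or contains an exchange. Thus $Z(T)=O(f(T)+V+W)$, where $V$ and $W$ do not depend on $T$. ∎

### C.2 Proof of Lemma 4

By Lemma 11, some round $t\ge n/2$ is inaccurate with probability $O(n^{-\eta})$. By Lemma 3 and Markov's inequality for $X$, some $t\ge n$ has $Z(t)>t^{0.01}$ with probability $O(n^{-0.01})$. After summing over dyadic intervals, it remains to show that
$$\mathbb P\big(\text{all rounds of }[n/2,2n]\text{ are accurate, and }[n,2n]\text{ contains a coincidence}\big)\le n^{-0.42+o(1)}. \tag{7}$$

**An eviction pins down the index.** Suppose that player $j$, established on $a$, is evicted from $a$ in an accurate round $t\in[n/2,2n]$. Let $N=T_a^j(t)\ge t^{0.98}/2$, and let $k$ be an entering arm. Then $g_k^j(t-1)\le g_a^j(t-1)$ and $g_k^j(t)\ge g_a^j(t)$. By Lemma 10(i), the index of $a$ falls by at most $1/N$ in this round. With (5), we get
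$$0\le g_k^j(t)-g_a^j(t)\le3/N. \tag{8}$$
By accuracy, $|g_k^j(t)-\mu_a|\le d_n$ for a deterministic $d_n=n^{-0.49+o(1)}$. By (6),
$$g_k^j(t)=U(r,s,f(t))\quad\text{for some }1\le r\le\kappa f(2n),\ 0\le s\le r. \tag{9}$$
There are $O(\log^2n)$ such pairs $(r,s)$.

**Few rounds allow such an eviction.** Fix $a$ and $(r,s)$. Suppose that $U(r,s,f(\cdot))$ is within $d_n$ of $\mu_a$ at two rounds $v<v'$ of $[n/2,2n]$. Lemma 10(iii) and (2) give
$$\frac\delta r\cdot\frac{v'-v}{2n}\le2d_n .$$
So $t$ belongs to a deterministic set $\mathcal T_n$ of at most $n^{0.51+o(1)}$ rounds.

**Two evictions at given rounds are unlikely.** Fix $t\in\mathcal T_n\cap[n,2n]$ and $t'\in[t-t^{0.01},t]$. Fix also the players $j,j'$ and the arms $a\ne a'$ of the coincidence. Put $t_0=t-\lceil n^{0.98}/2\rceil$, so that $(t_0,t]\subset I(t)$ and $(t_0,t']\subset I(t')$. We condition on $\mathcal F_{t_0}$.

Since $j$ is established, $N$ has $O(n^{0.01})$ possible values. Applying Lemma 10(i) and (ii) to $U(N-1,S,x)$ gives, for $S<N$,
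$$U(N,S+1,x)-U(N,S,x)\ge\frac{1-U(N,S+1,x)}N .$$
The right side is at least $\delta/N$ when the index is at most $1-\delta$. So for each $N$ and each value in (9), only $O(1)$ values of $S_a^j(t)$ satisfy (8).

The sum $\sum_{t_0<v\le t}Y_{a,v}$ differs from $S_a^j(t)-S_a^j(t_0)$ by at most $t^{0.01}$. It must therefore lie in an $\mathcal F_{t_0}$-measurable set of at most $n^{0.02+o(1)}$ integers. The same holds for $\sum_{t_0<v\le t'}Y_{a',v}$.

Because $a\ne a'$, these two sums are independent of each other and of $\mathcal F_{t_0}$. Each is binomial with $\Theta(n^{0.98})$ trials, so its atoms have mass $O(n^{-0.49})$. Both sums fall in their sets with probability at most $n^{-0.94+o(1)}$. A union bound over the $n^{0.52+o(1)}$ pairs $(t,t')$, and over the players and arms, proves (7). ∎

### C.3 Proof of Lemma 5

**(a)** We argue by induction on $t$. If round $t-1$ is calm, everybody is at home in round $t$.

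Otherwise, all players except the traveller were at home and not evicted in round $t-1$, and they are still at home in round $t$. For RandTopM this is the hypothesis. For MCTopM it holds because they have been fixed since the last calm round.

So if round $t$ is calm, its assignment is $h$. The rounds of $I(t)$ that precede $\sigma$ lie in $I(\sigma)$, so all calm rounds of $I(t)$ have assignment $h$. Since $Z(t)\le t^{0.01}$, every player is established on her home in round $t$. The same is true in round $\sigma$.

Suppose that round $t$ is not calm, and let $t'$ be the first round of its episode. Round $t'$ follows a calm round, so it can fail to be calm only because some player is evicted from her home. She is the traveller. Since $t-t'<t^{0.01}$, the eviction of another player in round $t$ would be a coincidence. This proves (a).

We now drop the superscript $j$.

**(b)** The first two claims follow from establishment and accuracy. Let $\ell(v)$ be the $(M+1)$-th largest index in round $v$, which is the largest index outside $\widehat M(v)$.

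The $K-M$ arms outside $\widehat M(v-1)$ are not drawn in round $v$. By (5), their indices in round $v$ are at most $\ell(v-1)+2/v$, and hence so is $\ell(v)$.

Let $v_0\ge\sigma$ be the last calm round before $t$, so that $t-v_0\le t^{0.01}+1$. Since $m\in\widehat M(v_0)$, we have $\ell(v_0)\le g_m(v_0)\le\mu_m+O(t^{-0.48})$. Iterating from $v_0$ to $t$ proves the last claim.

**(c)** Put $\ell=\ell(t-1)$. By (b) and (5), $\ell\le1-\delta$. The drawn arm had index at least $\ell$. By Lemma 10(i), a sample $1$ brings its index to at least $\ell+\delta/t$. The $K-M$ arms outside $\widehat M(t-1)$ now have indices at most $\ell+2/(tf(t))$, which is strictly smaller. So the drawn arm is in $\widehat M(t)$.

**(d)** Let $a=A(t)$. By (b), $g_a(t)\le\mu_m+\varepsilon_t\le1-\delta$. Lemma 10(i) and (iv) give
$$g_a(t-1)\le g_a(t)+\frac1{T_a(t)}\le\mu_m+\varepsilon_t+\frac{\log(1/\delta)}{f(t)} .$$
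Every $k\in Q(t)$ has $g_k(t)\le g_a(t-1)+2/t$, and $\varepsilon_t+2/t\le1/f(t)$. ∎

## Appendix D. Parking the Occupied Arms

We describe favorable trajectories by *scripts*. A script issues instructions that depend only on what has already happened. Each instruction prescribes either the next sample of a player, or a possible outcome of her next uniform selection. The script stops when an instruction is disobeyed or an irregular round occurs.

Given the past, each instruction is obeyed with probability at least $p_1:=\min\{\mu_K,1-\mu_1,1/M\}$. So if a script never issues more than $B$ instructions, all of them are obeyed with conditional probability at least $p_1^B$. This holds however far apart in time the instructions are.

Below we consider only trajectories on which the script has not stopped. Lemma 5 then applies at every round.

### D.1 Proof of Lemma 6

For RandTopM we include a standing instruction: a player who observes a collision at home selects her home again. This is possible because she is not the traveller, and so is not evicted. It ensures the hypothesis of Lemma 5, round after round. For both algorithms, a player therefore leaves her home only when evicted.

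The other instructions are given to each player separately. Fix a player with home $m$, and drop the superscript. We use the constants
$$c_1:=\frac{\delta^2}{4\kappa},\qquad c_2:=\frac{c_1}{4K},\qquad b:=\Big\lceil\frac{2\kappa(D+1)}\delta\Big\rceil,$$
which do not depend on $t_{\min}$.

#### Phase 1: parking some set of $M-1$ arms

This phase starts at her first eviction after $\sigma$, in round $t_1$. If there is none, she stays at home and needs no further instruction. Put $x=f(t_1)$ and $\varepsilon=\varepsilon_{t_1}$. The product $\varepsilon x$ is as small as we wish if $t_{\min}$ is large.

The phase ends at the first calm round $t_2$ with $f(t_2)\ge x+b+1$. An episode that reaches round $t$ has lasted at most $t^{0.01}$ rounds, so $f$ varies by $o(1)$ during it. Hence $f\le x+b+2\le2x$ throughout the phase. The instructions are:

- **(I1)** When evicted, she selects an entering arm, and she selects $m$ if $m$ is entering.
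- **(I2)** Every sample that she observes away from home is $0$.

*Claim.* If she draws $k\ne m$ in round $t$ of this phase, then she is evicted in round $t$, and
$$m\notin\widehat M(t-1),\qquad|g_k(t-1)-\mu_m|\le\varepsilon,\qquad g_k(t)\le\mu_m-c_1/x. \tag{10}$$

We prove this by induction on $t$. If she was at home in round $t-1$, she was evicted, so $m\notin\widehat M(t-1)$. If she was away, the induction hypothesis says that she was evicted and that $m\notin\widehat M(t-2)$. Then again $m\notin\widehat M(t-1)$, since otherwise (I1) would have sent her home.

In both cases $k$ entered in round $t-1$. Lemma 5(b) gives
$$\mu_m-\varepsilon\le g_m(t-1)\le g_k(t-1)\le\mu_m+\varepsilon .$$
By (6), $1\le T_k(t-1)\le2\kappa x$. By (I2) and Lemma 10(ii) and (iii),
$$g_k(t)\le\mu_m+\varepsilon-\frac{\delta^2}{2\kappa x+1}+\frac2t\le\mu_m-\frac{c_1}x .$$
The other $M$ arms of $\widehat M(t-1)\cup\{m\}$ still have indices at least $\mu_m-\varepsilon$. So she is evicted, and the claim is proved.

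*The phase uses boundedly many instructions.* Suppose that $k\ne m$ is drawn in rounds $t<t'$ of the phase and not in between. By (10), its index rises by at least $c_1/x-\varepsilon$ from round $t$ to round $t'-1$. The upper bound of Lemma 10(iii) then gives
$$f(t')-f(t)\ge c_1/2. \tag{11}$$
So the phase contains at most $K(1+2(b+2)/c_1)$ draws away from home. Each eviction occurs at such a draw or just before one.

*The phase parks $M-1$ arms.* Suppose that the phase is completed. Let $t^*$ be its first draw away from home that is not followed, within the phase, by another such draw $t$ with $f(t)\le f(t^*)+c_2$.

This is one of the first $K$ draws away from home. Otherwise $K+1$ of them would occur while $f$ increases by at most $c_1/4$, and two of them would be on the same arm, contradicting (11). The first such draw is in round $t_1+1$, so $f(t^*)\le x+1$.

Let $\mathcal P=\widehat M(t^*-1)\setminus\{A(t^*)\}$. By (10), $\mathcal P$ does not contain $m$, and its $M-1$ arms have indices at least $\mu_m-\varepsilon$ in round $t^*$. Let $k\in\mathcal P$, and let $t\le t_2$ be such that $k$ is not drawn in $[t^*,t]$. Either $g_k(t)>\mu_m+\delta$, or (6) gives $T_k(t)\le2\kappa x$ and the lower bound of Lemma 10(iii) applies. In both cases,
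$$g_k(t)\ge\mu_m+\min\Big\{\delta,\ \frac{\delta\,(f(t)-f(t^*))}{2\kappa x}-\varepsilon\Big\}. \tag{12}$$

Suppose that $k$ is next drawn in a round $t+1$ of the phase. By the choice of $t^*$, we have $f(t)-f(t^*)\ge c_2/2$. Then (12) gives $g_k(t)>\mu_m+\varepsilon$, which contradicts (10).

So (12) holds at $t=t_2$, where $f(t_2)-f(t^*)\ge b$. It gives $g_k(t_2)>\mu_m+D/x$. Thus all arms of $\mathcal P$ are parked in round $t_2$.

#### Phase 2: replacing parked bad arms by occupied arms

From round $t_2$ on we maintain the following invariant, except during the procedure of Case 2:

> After round $t$, the set $\mathcal P$ consists of $M-1$ parked arms and contains neither $m$ nor $A(t+1)$.

Let $k=A(t+1)$. The invariant gives $\widehat M(t)=\mathcal P\cup\{k\}$. Either $k=m$ or $m$ is outside the top set, so $g_k(t)\ge g_m(t)\ge\mu_m-\varepsilon_t$.

*Case 1: $k$ is her home or a bad arm.* If she is not evicted in round $t+1$, she keeps her arm: on a bad arm she is alone, and she leaves home only when evicted. If she is evicted, she is the traveller and is alone on $k$. She then selects an arm of $Q(t+1)$, which contains no parked arm. The invariant is preserved with no new instruction.

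*Case 2: $k$ is another player's home.* She is the traveller and collides with the owner of $k$. Under MCTopM the owner is fixed, so she is not. If her sample is $1$, she observes the collision and, by Lemma 5(c), is not evicted. She then selects uniformly in her top set, which contains $k$ and $\mathcal P$.

We may therefore prescribe that her next $b$ samples are $1$, that she selects $k$ again after each of the first $b-1$, and that she selects a bad arm $k'\in\mathcal P$ after the last. Such an arm exists, because $\mathcal P$ has $M-1$ elements and misses the two best arms $m$ and $k$.

This procedure parks $k$. If $g_k(t)>\mu_m+\delta$, then $k$ is already parked, and samples equal to $1$ do not lower its index. Otherwise $T_k(t)\le\kappa f(t)$ by (6), and iterating Lemma 10(i) gives
$$g_k(t+b)\ge g_k(t)+\frac{b\,(1-g_k(t))}{T_k(t)+b}\ge\mu_m-\varepsilon_t+\frac{b\delta}{2\kappa f(t)}>\mu_m+\frac D{f(t+b)} .$$
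Replacing $k'$ by $k$ in $\mathcal P$ restores the invariant.

Each occurrence of Case 2 increases the number of best arms in $\mathcal P$ by one. So it occurs at most $M-1$ times.

#### Conclusion

In every collision round, the traveller is away from home in Phase 1 or is in Case 2. Each collision round therefore carries an instruction on her sample, and at most one standing instruction. Summed over the players, the number of instructions is bounded by a constant $B$. If they are all obeyed, then $\Gamma_\sigma\le B$. The lemma holds with $p=p_1^B$. ∎

### D.2 Proof of Lemma 7

Let $t>\sigma$ be a collision round, and suppose that rounds $\sigma,\dots,t-1$ are regular. These conditions are known at time $t-1$. We give a script, started at time $t-1$, that reaches a settled round after at most $K$ collision rounds. It concerns only the traveller, whose home we call $m$.

**Step 1.** Prescribe that her sample in round $t$ is $1$. As in Case 2 above, she then selects uniformly in $\widehat M(t)$. If $m\in\widehat M(t)$, prescribe $m$ and go to Step 3. Otherwise $\widehat M(t)$ contains a bad arm, and we prescribe that arm. She stays alone on it, with no instruction, until she is evicted in some round $t'$.

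We show by induction that $m\notin\widehat M(v)$ for $t\le v<t'$. Let $t<v<t'$, suppose that $m\notin\widehat M(v-1)$, and let $k\in\widehat M(v-1)\setminus\{A(v)\}$. Then $g_k(v-1)\ge g_m(v-1)$, and we claim that $g_k(v)>g_m(v)$.

This is clear if $g_k(v)>\mu_m+\delta$. Otherwise, put $\Delta=f(v)-f(v-1)>0$. By (6), Lemma 10(iii) and Pinsker's inequality,
$$g_k(v)-g_k(v-1)\ge\frac\delta\kappa\cdot\frac\Delta{f(v)},\qquad g_m(v)-g_m(v-1)\le\sqrt{\frac{f(v)}{2T_m(v)}}\cdot\frac\Delta{f(v)} .$$
The second bound is strictly smaller than the first, because $T_m(v)\ge v^{0.98}/2$.

If $m$ were in $\widehat M(v)$, these $M-1$ arms $k$ would be in it too. So would $A(v)$, since she is not evicted in round $v$. This makes $M+1$ arms, which is impossible.

**Step 2.** From the eviction in round $t'$ until she is back home, use (I1) and (I2), with $x=f(t')$ and $\varepsilon=\varepsilon_{t'}$. Since $m\notin\widehat M(t'-1)$, the induction that proves (10) applies, and so does (11). These rounds lie in a single episode, during which $f$ varies by less than $c_1/2$. No arm is therefore drawn twice in this step, and she is home after at most $K-1$ draws.

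**Step 3.** Prescribe two samples equal to $1$ at home. By Lemma 5(c) she is not evicted, and she is fixed after the first. If the second round were not calm, it would belong to the same episode, in which nobody else can be evicted. So it is calm, and it is settled by Lemma 5(a).

Now continue with the script of Lemma 6. The combined script issues boundedly many instructions, so it is obeyed with conditional probability at least some constant $p'>0$. When it is obeyed, at most $B':=K+B$ collision rounds occur from $t$ on, before the next irregular round.

Let $H_r$ be the event that there is an $r$-th collision round after $\sigma$, and that all rounds from $\sigma$ to the round just before it are regular. The round just before it is a stopping time. Starting the combined script there gives
$$\mathbb P(H_{r+B'+1})\le(1-p')\,\mathbb P(H_r).$$
Since $\{\Gamma_\sigma\ge r\}\subset H_r$, the variable $\Gamma_\sigma$ has a geometric tail, uniformly in $\sigma$. ∎

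## Appendix E. Proofs of the Main Theorems

### E.1 Proof of Theorem 8

Let $\sigma_n$ be the first settled round that is at least $n$. It is a stopping time, and it is almost surely finite by Lemma 4 and (4).

Let $G=\{\mathcal C(\infty)<\infty\}$. If $\Gamma_{\sigma_n}\le B$ and $\tau<n$, then $G$ occurs. Lemma 6 therefore gives
$$\mathbb P(G\mid\mathcal F_n)+\mathbb P(\tau\ge n\mid\mathcal F_n)\ge p .$$
As $n\to\infty$, the first term tends to $\mathbb 1_G$ by Lévy's zero–one law, and the second tends to $0$ in $L^1$. So $\mathbb 1_G\ge p$ almost surely, which means that $\mathbb P(G)=1$.

For $T\ge3$, Lemma 3 gives $\mathcal C(T)/\log T\le c_0+X$. Dominated convergence yields $\mathbb E[\mathcal C(T)]=o(\log T)$.

Now consider MCTopM. On the event $\{2^{i-1}\le\tau<2^i\}$, (4) gives $\sigma_{2^i}\le2^{i+1}\le4\tau$, and no later round is irregular. Hence $\mathcal C(\infty)\le Z(4\tau)+\Gamma_{\sigma_{2^i}}$ on this event. By Lemma 3 and the Cauchy–Schwarz inequality,
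$$\mathbb E[\mathcal C(\infty)]\le c_0\,\mathbb E[\log(4\tau)]+\mathbb E[X]+\sum_{i\ge1}\sqrt{\mathbb E\big[\Gamma_{\sigma_{2^i}}^2\big]\,\mathbb P(\tau\ge2^{i-1})}.$$
The right side is finite by Lemmas 4 and 7. ∎

### E.2 Proof of Theorem 9

Almost surely, there is a settled round later than both $\tau$ and the last collision. Let $h$ be its assignment. Lemma 5 applies at all later rounds, since without collisions a player moves only when evicted. Fix a player with home $m$, and drop the superscript.

**Reduction to one player.** By Lemma 5(a), drawing another player's home would cause a collision. She therefore draws the other $M-1$ best arms finitely often, and their indices tend to $1$. By Lemma 5(b), they belong to $\widehat M(t)$ for all large $t$. The remaining element of $\widehat M(t)$ is $A(t+1)$, which thus has the largest index in $\{m,M+1,\dots,K\}$. Together with Lemma 3, this also shows that the strategy is sedentary.

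**Bad draws.** Let $k$ be a bad arm and $\hat\mu_k(t)=S_k(t)/T_k(t)$. In every late calm round we have $g_k(t)\le g_m(t)\le1-\delta$. So $T_k(t)\to\infty$ by Lemma 10(iv), and $\hat\mu_k(t)\to\mu_k$. In these rounds,
$$T_k(t)\,\mathrm{kl}(\hat\mu_k(t),g_m(t))\ge f(t).$$
We have $g_m(t)\to\mu_m$, and $[T-T^{0.01}-1,T]$ contains a calm round for all large $T$. Hence $\liminf T_k(T)/\log T\ge1/\mathrm{kl}(\mu_k,\mu_m)$.

Conversely, if she draws $k$ in a late round $t+1$, then $\hat\mu_k(t)<g_m(t)\le g_k(t)$, so
$$T_k(t)\,\mathrm{kl}(\hat\mu_k(t),g_m(t))\le f(t).$$
Applying this to her last draw of $k$ up to round $T$ gives the matching upper limit.

**Regret.** Only finitely many rounds contain a collision or a draw of another player's home. So, almost surely,
$$\overline R_T=\sum_j\sum_{k>M}(\mu_{h(j)}-\mu_k)\,T_k^j(T)+O(1).$$
Since $h$ is a bijection, $\overline R_T/\log T\to C_*$. For $T\ge3$, both $\overline R_T/\log T$ and $T_k^j(T)/\log T$ lie between $0$ and $M Z(T)/\log T\le M(c_0+X)$. The convergence therefore holds in $L^1$ as well.

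**Self-reliance.** Let $\lambda$ and $a$ be as in Definition 1. Choose $\delta'>0$ so that all means lie in $[4\delta',1-4\delta']$ and $M$ arms have means at least $\lambda_a+4\delta'$. The proof of Lemma 11 applies with $(\lambda,\delta')$ in place of $(\mu,\delta)$, whatever the other players do.

If the player draws $a$ in round $t+1$, one of these $M$ arms is outside $\widehat M(t)$. If her indices satisfy the corresponding version of (3) in round $t$, it follows that $g_a(t)>\lambda_a+3\delta'$, and hence that $T_a(t)\le f(t)/\delta'^2$. The failure probabilities of (3) are summable, so $\mathbb E_\lambda[T_a(T)]=O(\log T)$. ∎
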